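# Removing discrimination one sensitive attribute at a time

Claude

*Autonomous unpublished manuscript*

**Abstract** The preprocessing techniques of Kamiran and Calders remove the discrimination with respect to one binary sensitive attribute. We ask what happens when they are applied, unchanged, to several attributes in turn, again and again. Suppose that some weighting of the data keeps the class proportions and is discrimination-free for all attributes. Then *reweighing* converges to such a weighting, in any order that keeps returning to every attribute. If one such weighting has Kullback–Leibler distortion $K$ and gives every community weight at least $\delta$, the limit has distortion at most $K+K^2/(2\delta)$, and we determine the exact worst case. With no condition on the communities, the worst ratio to the optimal distortion on $d$ objects is $(1+o(1))\ln d$. Both worst cases are the same for any number of attributes as for one. *Massaging* behaves in the opposite way. On categorical data in which every combination of values occurs often with both labels, cycling through three or more sensitive attributes with a Naïve Bayes ranker amplifies discrimination at least as fast as the Fibonacci numbers grow, until a combination runs short of labels. In one dataset, a discrimination of 0.02% turns into one of at least 25% that never goes away. Relabeling at random can be unstable too.

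**Keywords** Preprocessing · Discrimination-aware data mining · Multiple sensitive attributes · Information projection

## 1 Introduction

Reweighing and massaging [11] are among the best-known ways of cleaning a training set of discrimination. Each accepts one binary sensitive attribute, whereas datasets usually contain several. The obvious response is to call the same routine for gender, then for ethnicity, then for age. A later call may spoil an earlier one, and for this reason the approach has been set aside [5]. But the attributes can be visited again. In this paper we study where this repetition leads.

We consider three techniques from [11].

1. **Reweighing** gives each object a weight that depends on its community and label.
2. **Massaging** changes the labels of borderline objects, selected by a ranker.
3. **Preferential sampling** deletes and duplicates borderline objects.

For one attribute they are interchangeable, in that each produces discrimination-free data. Sections 4 and 5 show that they differ sharply under repetition:

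(i) If every attribute is visited infinitely often, reweighing reaches a discrimination-free weighting whenever one with the original class proportions exists (Theorem 1). We find its worst-case distortion, exactly in terms of the community sizes of a competing weighting (Theorem 2), and asymptotically in terms of the size of the dataset (Theorem 3). The number of attributes plays no role.

(ii) On dense categorical data with at least three sensitive attributes, cyclic massaging amplifies discrimination exponentially for every ranker that reflects the discrimination present (Theorem 4). The damage can be permanent (Theorem 5).

(iii) Rounding aside, massaging is stable for all rankers exactly when no two objects can differ in three inequivalent sensitive attributes (Theorem 6). Choosing the objects at random does not restore stability in general (Theorem 7).

(iv) With the rankers of (ii), on sufficiently dense data, preferential sampling finishes in one pass (Proposition 1).

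All statements concern the preprocessed data. We make no claim about the discrimination of a classifier trained on them.

## 2 Motivation

**Scenario 1: many attributes.** *A bank must show parity for each of ten sensitive attributes.* It could merge them into one attribute with 1024 values and reweigh once. This fails as soon as one combination occurs with only one label. Treating the attributes separately needs only ten $2\times2$ tables, but it is not clear how much distortion the repeated corrections accumulate.

**Scenario 2: successive audits.** *An employer massages its data whenever an audit finds a disparity. Different audits look at different attributes.* Each correction changes the fewest labels possible, given the class proportions. One would hope that the corrections become smaller over time.

## 3 Problem statement: repeated preprocessing

### 3.1 Discrimination and distortion

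The dataset $D$ has $d$ objects, labels in $\{-,+\}$, and sensitive attributes $S_1,\dots,S_k$ with domain $\{b,w\}$. It may have other attributes as well. The *profile* of an object is its vector of sensitive values. Each $S_i$ splits $D$ into two *communities* $G_{i,b}$ and $G_{i,w}$, and we assume that initially each community contains both labels. Sums over $G$ range over all $2k$ communities. The fraction of objects with label $c$ is $\pi_c$.

A *weighting* is a probability distribution $P$ on $D$, and $P_0$ is the uniform one. As in [11],
$$disc_i(P):=P(+\mid G_{i,w})-P(+\mid G_{i,b}).$$

**Definition 1** A weighting $R$ is *fair for $S_i$* if $R(G\cap c)=R(G)\pi_c$ for both communities $G$ of $S_i$ and both labels $c$. It is *fair* if it is fair for every $S_i$. A dataset is fair if its uniform weighting is.

Thus a fair weighting also keeps the class proportions, as the techniques of [11] do.

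**Definition 2** The *distortion* of $P$ is $K(P):=KL(P\|P_0)$. If fair weightings exist, $K^*$ is their least distortion.

We write $kl(x,y)$ for the divergence between Bernoulli distributions with means $x$ and $y$. Logarithms are natural.

### 3.2 The steps

An *order* is a sequence $i_1,i_2,\dots$ of attribute indices. It is *recurrent* if every index occurs infinitely often. The *cyclic* order repeats $1,\dots,k$.

**Reweighing.** Step $t$ applies the weights of [11] to the current weighting:
$$P_t(X):=P_{t-1}(X)\,\frac{\pi_c}{P_{t-1}(c\mid G)},$$
where $c$ is the label of $X$ and $G$ is its community for $S_{i_t}$. The result is positive on all objects and fair for $S_{i_t}$.

**Massaging.** The *imbalance* of $S_i$ in the current dataset is
$$v_i:=|G_{i,w}\cap +|-\pi_+|G_{i,w}|=disc_i\cdot\frac{|G_{i,b}|\,|G_{i,w}|}{d}.$$
In particular $|disc_i|\ge 4|v_i|/d$. We call $w$ *favored* and $b$ *deprived* if $v_i>0$, and the reverse if $v_i<0$.

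A step for $S_i$ sets $M=\lceil|v_i|\rceil$. It promotes the $M$ highest-ranked negatives of the deprived community and demotes the $M$ lowest-ranked positives of the favored community. This is Algorithm 1 of [11], with the communities exchanged when the discrimination is negative. It leaves $|v_i|<1$.

## 4 Theoretical analysis of repeated reweighing

### 4.1 Convergence

We keep an account for every community. If $G$ is a community of $S_{i_t}$, step $t$ charges it
$$\ell_t(G):=kl\big(\pi_+,P_{t-1}(+\mid G)\big)\ge0 .$$
Otherwise $\ell_t(G):=0$. Let $L_t(G):=\sum_{\tau\le t}\ell_\tau(G)$.

**Lemma 1** *If $R$ is fair for $S_{i_t}$, then*
$$KL(R\|P_{t-1})-KL(R\|P_t)=\sum_G R(G)\,\ell_t(G).$$
*Hence every fair $R$ satisfies*
$$K(R)=KL(R\|P_t)+\sum_G R(G)L_t(G).\tag{1}$$

*Proof* The left side of the first identity is $\sum_X R(X)\ln(P_t(X)/P_{t-1}(X))$. Group the terms by label and by community of $S_{i_t}$, and substitute $R(G\cap c)=R(G)\pi_c$. Summing over the steps gives (1). □

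The charges do not depend on $R$. We can therefore apply (1) both to a competitor and to the limit itself, and compare.

**Theorem 1** *For any recurrent order, the following are equivalent:*

(a) *a fair weighting exists;*

(b) *no hyperplane strictly separates the profiles of the positives from those of the negatives;*

(c) *$P_t$ converges to a fair weighting $P_\infty$.*

*When they hold, $P_\infty$ is positive wherever some fair weighting is, and it is the least distorted fair weighting with its own community sizes. Moreover, if $R$ is fair and $R(G)\ge\delta>0$ for all $G$, then*
$$\sum_{t\ge1}disc_{i_t}(P_{t-1})^2\le\frac{K(R)}{2\delta(1-\delta)}.$$

*Proof* Read profiles as $0/1$ vectors. A weighting with the original class proportions is fair iff the mean profile is the same in both classes. So (a) says that the convex hulls of the two sets of profiles meet, which is (b). Clearly (c) implies (a).

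Assume (a) and fix a fair $R$. Put $e_i(P):=P(G_{i,w}\cap+)-\pi_+P(G_{i,w})$. For weightings with the original class proportions, the same expression for $G_{i,b}$ equals $-e_i(P)$, and $e_i(P)=0$ means that $P$ is fair for $S_i$. Each attribute has a community $G$ with $R(G)\ge1/2$. By (1) its charges are summable, so $P_{t-1}(+\mid G)\to\pi_+$ along the steps that treat this attribute. Hence $e_{i_t}(P_{t-1})\to0$.

Let $P_{t_n}\to Q$ be a convergent subsequence, and let $J:=\{i:e_i(Q)=0\}$. Suppose that $J$ misses some index. Let $u_n\ge t_n$ be minimal with $i_{u_n+1}\notin J$. Lemma 1 gives $KL(Q\|P_{u_n})\le KL(Q\|P_{t_n})\to0$, so $P_{u_n}\to Q$. Some $j\notin J$ equals $i_{u_n+1}$ for infinitely many $n$. Then $e_j(Q)=0$, a contradiction.

Thus $Q$ is fair. The sequence $KL(Q\|P_t)$ is non-increasing and tends to $0$ along $t_n$. This proves (c), with $P_\infty=Q$.

For every fair $R$, (1) bounds $KL(R\|P_t)$, so $P_\infty$ is positive wherever $R$ is. Let $L(G):=\lim_t L_t(G)$, with the convention $0\cdot\infty=0$. Passing to the limit in (1), for $R$ and for $P_\infty$, gives
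$$K(R)=KL(R\|P_\infty)+\sum_G R(G)L(G),\qquad K(P_\infty)=\sum_G P_\infty(G)L(G).\tag{2}$$
If $R$ and $P_\infty$ have the same community sizes, the two sums agree and $K(R)\ge K(P_\infty)$.

Finally, let $i=i_t$, $\Delta=disc_i(P_{t-1})$, $p=P_{t-1}(G_{i,b})$ and $r=R(G_{i,b})$. The positive rates of $G_{i,w}$ and $G_{i,b}$ are $\pi_++p\Delta$ and $\pi_+-(1-p)\Delta$. By Pinsker's inequality,
$$\sum_G R(G)\ell_t(G)\ge2\Delta^2\big((1-r)p^2+r(1-p)^2\big)\ge2\Delta^2r(1-r)\ge 2\Delta^2\delta(1-\delta).$$
Sum over $t$ and use (1). □

### 4.2 The distortion of the limit

The limit need not be the least distorted fair weighting. By Theorem 1, it can lose only through its choice of community sizes. The next theorem determines the largest possible loss. Define
$$\Phi_\delta(K):=\max_{\delta\le q<1}\ \frac q\delta\,\big(K-kl(\delta,q)\big).$$

**Theorem 2** *Let $0<\delta\le1/2$ and $K>0$. Suppose that some fair $R$ has $K(R)\le K$ and $R(G)\ge\delta$ for all communities. Then, for every $k$ and every recurrent order,*
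$$K(P_\infty)\ \le\ \Phi_\delta(K)\ \le\ \min\Big\{\frac K\delta,\ K+\frac{1-\delta}{2\delta}K^2\Big\}.$$
*For no $\delta$ and $K$ can $\Phi_\delta(K)$ be replaced by a smaller number, even if $k=1$.*

*Proof* Let $\rho:=\max_G P_\infty(G)/R(G)$, which is at least $1$. By (2),
$$K(P_\infty)\le\rho\sum_G R(G)L(G)\le\rho\,\big(K-KL(R\|P_\infty)\big).$$
Let the maximum be attained at $G$, and put $r=R(G)\ge\delta$. The complement of $G$ has positive weight under $R$, hence under $P_\infty$, so $\rho r<1$. The data processing inequality and the joint convexity of $kl$ give
$$KL(R\|P_\infty)\ge kl(r,\rho r)\ge kl(\delta,\rho\delta).$$
The second step uses that $(\delta,\rho\delta)$ lies on the segment from $(0,0)$ to $(r,\rho r)$. Taking $q=\rho\delta$ proves the first inequality.

The bound $\Phi_\delta(K)\le K/\delta$ is immediate. For the other one, note that
$$kl(\delta,q)=\int_\delta^q\frac{u-\delta}{u(1-u)}\,du\ \ge\ \frac{(q-\delta)^2}{2q(1-\delta)} .$$
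So the expression being maximized is at most
$$K+\frac{(q-\delta)K}{\delta}-\frac{(q-\delta)^2}{2\delta(1-\delta)}\ \le\ K+\frac{1-\delta}{2\delta}K^2 .$$

For sharpness, choose $q\in[\delta,1)$ and $\lambda>0$ with $kl(\delta,q)+\delta\lambda<K$ and with $q\lambda$ as close to $\Phi_\delta(K)$ as desired. Take one attribute, with $P_0(G_{1,b})=q$ and with $\pi_+$ small. Give $G_{1,b}$ the positive rate $p_b<\pi_+$ for which $kl(\pi_+,p_b)=\lambda$. The other community then has a rate $p_w$ between $\pi_+$ and $\pi_+/(1-q)$. Hence $\varepsilon:=kl(\pi_+,p_w)\le-\ln(1-p_w)$ tends to $0$ with $\pi_+$.

Here $P_\infty=P_1$ and $K(P_1)=q\lambda+(1-q)\varepsilon$. Let $R$ be obtained from $P_1$ by rescaling $G_{1,b}$ and $G_{1,w}$ to sizes $\delta$ and $1-\delta$. It is fair, and by (1),
$$K(R)=kl(\delta,q)+\delta\lambda+(1-\delta)\varepsilon<K$$
for small $\pi_+$. By continuity the proportions can be taken rational, so a finite dataset realizes them. □

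If an optimal weighting gives all communities weight at least $\delta$, repeated reweighing is therefore within a factor $1+K^*/(2\delta)$ of optimal. The next bound needs no such condition, and it holds at all times.

**Theorem 3** *If a fair weighting exists, then for every $k$, every order and every $t$,*
$$K(P_t)\le\frac{(\ln d)^2}{\ln d-\ln\ln d-1}\,K^*=(1+o(1))\ln d\cdot K^* .$$
*There are datasets with $k=1$ for which $K(P_\infty)\ge(1-o(1))\ln d\cdot K^*$ and $K^*>0$.*

*Proof* Let $R$ be optimal, and put $W:=P_t/P_0\in[0,d]$ and $\alpha:=1-\ln\ln d/\ln d$. Define
$$\phi(x):=x\ln x-x+1,\qquad\psi(x):=1-\alpha+\alpha x-x^\alpha .$$
With expectations under $P_0$ we have $E\,W=1$ and $K(P_t)=E\,\phi(W)$. By (1) and Jensen's inequality,
$$K^*\ge(1-\alpha)KL(R\|P_0)+\alpha KL(R\|P_t)\ge-\ln E\,W^\alpha\ge1-E\,W^\alpha=E\,\psi(W).$$

Put $C:=\phi(d)/\psi(d)$ and $g:=C\psi-\phi$. Then $g(1)=g'(1)=g(d)=0$. Also
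$$g''(x)=\big(C\alpha(1-\alpha)x^{\alpha-1}-1\big)/x$$
changes sign once, from positive to negative, at some $x_0$. If $x_0\le1$, strict concavity would give $g(d)<0$. So $x_0>1$, and $g\ge0$ on $[0,x_0]$ by convexity. If $x_0<d$, concavity gives $g\ge0$ on $[x_0,d]$ as well. Hence $K(P_t)\le CK^*$. The stated bound follows from $\phi(d)\le d\ln d$ and $\psi(d)\ge d(\alpha-1/\ln d)$.

For the lower bound, let $G_{1,b}$ consist of one positive and $n_b=\lfloor d/\ln^2d\rfloor$ negatives. Let $G_{1,w}$ contain $n_w=\lfloor d/\ln d\rfloor$ negatives and all remaining objects as positives. Then $\pi_+\to1$, and
$$K(P_\infty)\ge P_0(G_{1,b})\,\ell_1(G_{1,b})\ge\frac{n_b}{d}(\pi_+\ln n_b-\ln2)=(1-o(1))\frac{n_b}{d}\ln d .$$
Now give $G_{1,b}$ weight zero and rescale each class to its original proportion. This weighting is fair, and its distortion is
$$\pi_+\ln\frac{d\pi_+}{d\pi_+-1}+\pi_-\ln\Big(1+\frac{n_b}{n_w}\Big)=(1+o(1))\frac{n_b}{d}.$$
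Since $P_0$ is not fair, $K^*>0$. □

### 4.3 Conclusion

Both bounds hold for any number of attributes, and both are already tight for a single reweighing step. In the worst case, the interference between the attributes adds no distortion. Nor can the process stray on the way: by (1) and Pinsker's inequality, every $P_t$ is within total variation distance $\sqrt{2K^*}$ of $P_0$.

## 5 Theoretical analysis of repeated massaging and sampling

### 5.1 Rankers that reflect the discrimination

Suppose that all attributes are categorical. A *combination* is an assignment of values to all attributes other than the label.

**Definition 3** A dataset is *$N$-dense* if every combination occurs at least $N$ times with each label. A strict ranking of the combinations is *faithful* to the dataset if each $S_j$ has a *preferred* value such that:

- changing $S_j$ to that value, with everything else fixed, raises the rank;
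- the preferred value is the favored one whenever $v_j\ne0$.

By the *Naïve Bayes ranker* we mean the one fitted to the current frequencies, with ties broken lexicographically and $w$ above $b$. It is faithful whenever no frequency vanishes. Indeed, its log-odds are additive, and the coefficient of $S_j=w$ is the log odds ratio between $S_j$ and the label, which has the sign of $v_j$.

**Lemma 2** *Let $M=\lceil|v_i|\rceil$. If the dataset is $M$-dense and the ranking is faithful, a massaging step for $S_i$ increases $|v_j|$ by exactly $M$ for every $j\ne i$.*

*Proof* The top combination of the deprived community has the preferred value of every $S_j$ with $j\ne i$, since otherwise its rank could be raised. It contains at least $M$ negatives, so all promotions happen there. Likewise, all demotions happen in the bottom combination of the favored community, which has none of these preferred values. So the preferred community of $S_j$ gains $M$ positives and the other loses $M$. □

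In words, the borderline objects for one attribute are those that the other attributes push in the opposite direction. Massaging reinforces that push.

**Theorem 4** *Let $k\ge3$, and let $D$ be $N$-dense with $v_1\neq0$. Massage in cyclic order, with a faithful ranking at every step. Let $M_t$ be the value of $M$ at step $t$, with $M_t=0$ for $t\le0$. If $M_1+\dots+M_{t-1}\le N$, then*
$$M_t\ge M_{t-1}+\dots+M_{t-k+1}.$$
*Within $O(\log N)$ steps, some attribute has $|disc_i|>4(N/3-1)/d$.*

*Proof* Step $\tau$ lowers the density by at most $M_\tau$, so Lemma 2 applies to all steps before $t$. Attribute $S_{i_t}$ was not treated in the preceding $k-1$ steps, and each of them added its $M_\tau$ to $|v_{i_t}|$. This gives the recurrence.

Since $M_1\ge1$ and $k\ge3$, the $M_t$ are at least the Fibonacci numbers. So the first $T$ with $M_1+\dots+M_T>N$ is $O(\log N)$. Induction on $t\le T$ gives
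$$M_1+\dots+M_t\le2M_t+M_{t-1}\le3M_t .$$
Hence $M_T>N/3$, and just before step $T$ we have $|v_{i_T}|>N/3-1$. □

The level reached depends on the density $N/d$, and not on how small the initial discrimination was.

### 5.2 The damage can be permanent

Let $f_0=0,f_1=1,f_2=1,\dots$ be the Fibonacci numbers.

**Theorem 5** *Let there be three sensitive attributes and no others. Let each profile occur $2N$ times, and let half of the objects be positive. Massage with the Naïve Bayes ranker.*

(a) *For any labels and any order, $\sum_i|disc_i|$ never decreases after the first step.*

(b) *If $N=f_r$ with $r\ge3$, there is such a dataset, four label changes away from a fair one, on which the cyclic order gives $\max_i|disc_i|\ge1/4$ after step $r-2$ and after every later step.*

*Proof* (a) The imbalances are integers and $disc_i=v_i/(4N)$. Consider a step for $S_i$ with $M=|v_i|>0$, other than the first step. The attribute $S_l$ treated just before has $v_l=0$, so the scores ignore it. Let $S_j$ be the third attribute.

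If $v_j\ne0$, the label is not a function of a single attribute, and no frequency vanishes. The ranker then sorts each community of $S_i$ by $S_j$ first, with the favored value on top. If $v_j=0$, the scores within a community are tied. The lexicographic rule then sorts first by one of $S_j,S_l$, and we name that one $S_j$.

The deprived community of $S_i$ has only $4N-M$ positives. So its upper half, which has $4N$ objects, contains at least $M$ negatives, and all promotions happen there. Symmetrically, all demotions happen in the lower half of the favored community. Thus $|v_j|$ grows by $M$, which makes up for the $M$ removed from $|v_i|$. Finally, $|v_l|$ cannot fall below $0$.

(b) Given integers $a_1,a_2,a_3\in[0,N]$, assign $N+a_i$ positives to the profile that has $b$ only at $S_i$. Assign $N-a_i$ positives to its opposite, and $N$ to each of $www$ and $bbb$. Then $v_i=a_j+a_l-a_i$ whenever $\{i,j,l\}=\{1,2,3\}$.

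The choice $(0,0,0)$ is fair. Start from $(0,1,1)$, which differs from it in four labels. While all $v_j\ge0$, the preferred value of every attribute is $w$. A step for $S_i$ therefore replaces $a_i$ by $a_j+a_l$, provided this is at most $N$.

By induction, after step $t\le r-2$ the three numbers are $f_t,f_{t+1},f_{t+2}$, and the imbalances are $0,2f_t,2f_{t+1}$ in some order. At $t=r-2$ the imbalances sum to $2N$. By (a), $\sum_i|disc_i|\ge1/2$ from then on. After each step one of the three terms is zero, so another is at least $1/4$. □

*Example 1* Take $N=f_{18}=2584$, so that $d=41{,}344$. Table 1 lists the values given by the proof.

**Table 1** Discrimination (%) under repeated massaging

| After step | $S_1$ | $S_2$ | $S_3$ |
|---|---|---|---|
| 0 | 0.02 | 0 | 0 |
| 4 | 0 | 0.10 | 0.06 |
| 8 | 0.41 | 0 | 0.66 |
| 12 | 4.51 | 2.79 | 0 |
| 16 | 0 | 30.90 | 19.10 |

In the initial dataset, the label is independent of $S_2$ and of $S_3$ within each community of $S_1$. So a single reweighing step makes it fair, and no weight changes by more than 0.02%. □

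### 5.3 When is massaging stable for all rankers?

Let $V$ be a set of profiles on which no attribute is constant and no two attributes are equal or opposite. To exclude rounding effects, we consider datasets with integer imbalances. Massaging preserves this property.

**Theorem 6** (a) *Suppose that any two profiles of $V$ differ in at most two attributes. On datasets with profiles in $V$ and integer imbalances, no massaging step increases $\sum_i|v_i|$, whatever the ranker.*

(b) *Otherwise, for every $N\ge5$, there is such a dataset, with $2N$ objects per profile and two label changes away from a fair one, on which $O(\log N)$ steps with suitable attributes and rankers produce an imbalance above $(N-1)/12$.*

*Proof* Write $w=1$ and $b=0$. Demoting an object with profile $x$ and promoting one with profile $x'$ subtracts $x-x'$ from the vector $v$.

(a) In a step for $S_i$, each such pair lowers $|v_i|$ by one. It changes at most one other coordinate, by one.

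(b) After renaming attributes and values, the projection of $V$ on the first three coordinates contains $000$ and $111$. Every other projected profile has one coordinate that differs from the other two. At least two coordinates occur in this role, or else two attributes would be equal. Say they are the first and the third. Then $(1,1,1)$, $(0,1,1)$ and $(1,1,0)$ are all differences of projected profiles.

Let $u=x-x'$ be one of these differences, with $u_i=1$. A ranker can direct all label changes of a step for $S_i$ to $x$ and $x'$. The step then maps $v$ to $v-v_iu$ on the three coordinates. Treat $S_2,S_3,S_2,S_1$ with $u=(1,1,0),(1,1,1),(0,1,1),(1,1,1)$, respectively. This round gives
$$(0,y,z)\to(-y,0,z)\to(-y-z,-z,0)\to(-y-z,0,z)\to(0,y+z,y+2z).$$

Start with $N$ positives and $N$ negatives per profile, and change one pair of labels to get $(0,1,1)$. Each round multiplies $z$ by a factor between 2 and 3. It relabels $2y+3z$ pairs, at most twice the new value of $z$. So at most $1+4z$ pairs are relabeled in reaching the value $z$, and candidates suffice while $1+4z\le N$. The last such $z$ exceeds $(N-1)/12$. □

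Case (a) covers two attributes, and the one-against-the-rest encoding of a categorical attribute. Case (b) already covers three thresholds on a numerical attribute such as age.

### 5.4 Massaging without a ranker

One might hope to avoid the instability by choosing the candidates uniformly at random.

**Theorem 7** *There are constants $c,C>0$ and arbitrarily large datasets with 50 sensitive attributes, at most $C$ label changes away from fair ones, with the following property. With probability at least $0.99$, cyclic massaging with uniformly random candidates reaches $\max_i|disc_i|\ge c$ within $C\ln d$ steps.*

*Proof* Split the attributes into two consecutive blocks of 25, and let $m=10^{-4}$. Half of the objects are positive, and they are distributed as follows.

- A fraction $m$ are *core* objects. They have $w$ on the whole second block. On the first block, their values are distributed as independent draws that give $w$ with probability $1/10$.
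- For each attribute of the first block, a fraction $9m/10$ has $w$ there and nowhere else.
- The rest have $b$ everywhere.

The negatives are distributed in the same way, with the blocks exchanged. Choose $d$ so that all counts are integers. Each attribute takes the value $w$ with frequency $m$ in both classes, so this dataset is fair.

Let $x_0$ be a large constant. Promote $x_0$ negative core objects that have $b$ on the whole second block, and demote $x_0$ positives that have $b$ everywhere. Put $y_i=v_i$ on the first block and $y_i=-v_i$ on the second. These integers start at $x_0$ and at $0$, respectively.

*One step.* Treat $S_i$ when $M=y_i>0$. If $S_i$ is in the first block, we sample from the positives with $S_i=w$ and from the negatives with $S_i=b$. If it is in the second block, the labels are reversed. In the fair dataset, the first pool has $S_j=w$ with frequency $1/100$ if $j\neq i$ is in the same block as $i$, and $1/10$ if $j$ is in the other block. In the second pool these frequencies are at most $m/(1-m)$. All pools have size $\Omega(d)$. So there is a constant $\kappa>0$ such that the frequencies move by at most $10^{-4}$ while at most $\kappa d$ labels have been changed.

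Call the step *typical* if, up to an error of $M/1000$ in each coordinate, it lowers the other $y_j$ of its own block by $M/100$ and raises those of the other block by $M/10$. Hoeffding's inequality for sampling without replacement [9] says that a sample frequency is off by more than $\eta$ with probability at most $2e^{-2\eta^2M}$. Apply it with $\eta=3\cdot10^{-4}$ to the 98 frequencies involved. Given the past, the step is typical except with probability at most $196\exp(-10^{-7}M)$.

*One phase.* A phase consists of the 25 steps on one block, called active. Say that it starts at *scale* $x$ if the active $y_i$ lie in $[0.85x,1.15x]$ and the others satisfy $|y_i|\le x/8$. The first phase starts at scale $x_0$.

Suppose that the steps are typical. By induction within the phase, each has
$$1.15x\ge M\ge0.85x-24\cdot0.011\cdot1.15x\ge0.54x .$$
Let $x'$ be one tenth of the sum of these 25 values of $M$, so that $1.35x\le x'\le2.9x$. At the end of the phase, the active values have absolute value at most $0.11x'\le x'/8$. The others are within $0.01x'+x/8\le0.15x'$ of $x'$. So the next phase starts at scale $x'$.

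*All phases.* A phase relabels $20x'$ objects, and the scales grow geometrically. Hence at most $230x$ labels have been changed by the end of a phase that starts at scale $x$. The analysis therefore applies until the scale exceeds $\kappa d/230$, which takes $O(\log d)$ phases. At that point some $|disc_i|$ is at least $4\cdot0.85\kappa/230$. The probability of an atypical step before then is at most
$$\sum_{p\ge0}25\cdot196\exp\big(-0.54\cdot10^{-7}\cdot1.35^p x_0\big),$$
which is below $0.01$ if $x_0$ is large enough. □

### 5.5 Preferential sampling

A preferential sampling step for $S_i$ also uses $M=\lceil|v_i|\rceil$. In the deprived community it deletes the $M$ highest-ranked negatives and duplicates the $M$ lowest-ranked positives. In the favored community it deletes the $M$ lowest-ranked positives and duplicates the $M$ highest-ranked negatives. On the datasets below, this is the method of [11] up to rounding.

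**Proposition 1** *Let $D$ be $N$-dense with $N\ge\sum_i\lceil|v_i|\rceil$. With faithful rankings, one preferential sampling step per attribute leaves $|v_i|<1$ for all $i$.*

*Proof* Consider a step for $S_i$ on an $M$-dense dataset, and let $j\ne i$. As in Lemma 2, the deleted and the duplicated negatives all have the preferred value of $S_j$. The deleted and the duplicated positives all have the other value. So the table of $S_j$ against the label does not change. The step leaves $|v_i|<1$ and lowers the density by at most $M$. The claim follows by induction on the steps. □

## 6 Related work

In *discrimination-aware preprocessing*, reweighing was introduced in [3], and it was developed together with massaging and sampling in [11]. Extending them to several sensitive attributes is left open there. The closest study is the empirical one of Chen et al. [5]. They find that treating one attribute often harms another, and they avoid sequential application because a second reweighing can undo the first. For reject-option post-processing, they also observe that borderline objects tend to be favored in one attribute and deprived in the other. That observation is the mechanism behind Lemma 2. They do not study repetition.

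Hu, Ratz and Charpentier [10] give a sequential *post-processing* method for scores, based on Wasserstein barycenters. Its steps and its objective differ from those studied here. Celis, Keswani and Vishnoi [4] preprocess data by solving a joint maximum-entropy problem.

In the theory of *information projections*, Csiszár [6] showed that cyclic projections which minimize $KL(\cdot\|P)$ over linear families converge to the projection on their intersection. Here they would attain $K^*$. They are not the reweighing step, however. They give a community a size proportional to $P(G\mid+)^{\pi_+}P(G\mid-)^{\pi_-}$, whereas reweighing keeps the arithmetic mean $\pi_+P(G\mid+)+\pi_-P(G\mid-)$ and minimizes $KL(P\|\cdot)$.

Projections of the latter kind were studied by Csiszár and Tusnády [7] and by Bauschke and Noll [2]. The monotonicity of $KL(R\|P_t)$, and convergence when a strictly positive fair weighting exists, belong in essence to that theory. Our cluster-point argument is the standard one for unrestricted orders [1], and the last bound of Theorem 1 is a potential argument of the kind used for multicalibration [8]. The convergence theory shows that the limit is feasible. What we add is the comparison (2) and the resulting sharp bounds on how good the limit is. The pointwise comparison of $\phi$ with $\psi$ in Theorem 3 is a known technique for $f$-divergences [12]. We know of no earlier analysis of repeated massaging.

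## 7 Discussion and conclusion

Three techniques that solve the one-attribute problem equally well behave very differently when repeated. Reweighing converges whenever it can, and its worst-case distortion is that of a single step. Massaging can turn a handful of biased labels into large and permanent discrimination, although every step is minimal. Preferential sampling uses the same ranker, but on dense data its side effects cancel.

The results have limits. The optimum $K^*$ can be computed by convex programming, so Theorems 2 and 3 measure the price of using the existing routine and do not provide a better optimizer. Theorem 4 and Proposition 1 need dense categorical data, and we have run no experiments to see how often the instability occurs elsewhere. We also do not know the least number of attributes for which random massaging can be unstable. In the sense of Theorem 7, and rounding aside, it lies between 3 and 50.
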